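# Entropy Production Seen through Ordinal Patterns: A Variational Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Irreversibility of a time series is often measured by the Kullback–Leibler divergence between its ordinal pattern distribution and the reversed one. We determine the growth rate of this divergence in the pattern length. We treat stationary ergodic processes with continuous marginals and no ties that satisfy a hypermixing-type inequality, and a class of AR(1) processes that allows heavy-tailed and one-sided innovations. The rate is the smallest relative entropy rate, with respect to the process, of an increasing transformation of its time reversal. It is positive exactly when the process is irreversible, but it need not equal the entropy production. For Markov chains with positive $C^1$ copula densities it is generically smaller, with a relative error at most quadratic in the driving force. For the weakly perturbed doubling map it is only logarithmic in the entropy production. Under the hypermixing-type inequality, the full entropy production is recovered by ranking a reversed block together with a much longer, independent, unreversed one.

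## 1 Introduction

A stationary time series is time reversible if $(X_t)$ and $(X_{-t})$ have the same law. Gaussian processes have this symmetry, whereas non-Gaussian autoregressions typically lack it (Weiss, 1975). Statistical physics attaches a number to its failure. If $P_d$ is the law of $(X_1,\dots,X_d)$ and $\hat P_d$ that of $(X_d,\dots,X_1)$, the *entropy production* is
$$\Sigma=\lim_{d\to\infty}\frac1d\,\mathrm{KL}(\hat P_d\|P_d).$$
In the standard thermodynamic models it is the dissipation per step, or a lower bound for it when the system is only partly observed (Gaspard, 2004; Roldán and Parrondo, 2012).

In applications the values are often replaced by their *ordinal pattern* (Bandt and Pompe, 2002), the rank vector
$$\Pi(y_1,\dots,y_d)=\pi\in\mathcal S_d,\qquad \pi_t=\#\{s:y_s\le y_t\}.$$
Let $p_d$ be the law of $\Pi(X_1,\dots,X_d)$ and put $\pi^{\rm rev}=(\pi_d,\dots,\pi_1)$. Zanin et al. (2018) and Martínez et al. (2018) quantify irreversibility by divergences between $p_d$ and its reversal. The ordinal counterpart of the divergence defining $\Sigma$ is
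$$K_d=\sum_{\pi\in\mathcal S_d}p_d(\pi)\log\frac{p_d(\pi)}{p_d(\pi^{\rm rev})}.$$
Betken, Micali and Ruiz Marín (2026) develop, for fixed $d$, an asymptotic test of the hypothesis that $p_d$ is constant on the classes of a partition of $\mathcal S_d$. For the reversal partition, their hypothesis is $K_d=0$.

A theory for fixed $d$ leaves open how much asymmetry survives the passage to patterns. For entropy the corresponding question has a well-known answer: the permutation entropy rate of a piecewise monotone interval map equals its Kolmogorov–Sinai entropy (Bandt, Keller and Pompe, 2002). Since the ranks of a long ergodic record determine its values up to an increasing map, one might likewise expect $K_d/d\to\Sigma$.

This expectation is wrong. Under either of the dependence assumptions of Section 2, we prove that $K_d/d$ converges to
$$\Sigma_{\rm ord}=\min_{g\text{ increasing}}h(\hat P^g\|P),$$
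where $h$ is the relative entropy rate and $\hat P^g$ is the law of the reversed process after the change of scale $g$. The minimum appears because a reversed pattern is a rare event, and the process may produce it most cheaply while its values have an atypical marginal distribution. Table 1 shows what this means in concrete models. We also show how to remove the loss: ranking the reversed block within a long unreversed record fixes the scale and restores $\Sigma$.

| Model | $\Sigma$ | $\Sigma_{\rm ord}$ |
|---|---|---|
| Markov chain with generic positive $C^1$ copula density | finite | strictly between $0$ and $\Sigma$ |
| Driven walk on a ring | analytic in the drive | equal to $\Sigma$ for weak drive, smaller for strong drive |
| Doubling map with noise level $\sigma\to0$ | $\frac1{24\sigma^2}+O(1)$ | $\log\frac1\sigma+O(1)$ |
| AR(1), coefficient $\theta\in(0,1)$, exponential innovations | $\infty$ | $I+\frac{\theta}{1-\theta}\log\frac1\theta$ |

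*Table 1. Entropy production and its ordinal version. $I$ is the mutual information of consecutive observations.*

The closest earlier results concern independent data. Exponential rates of rank probabilities were studied by Berk and Savage (1968) and Hájek (1974). Minimizing relative entropy over laws with a given copula appears in the large deviation principle of Borga, Das, Mukherjee and Winkler (2024) for permutations generated by i.i.d. planar points. We use the same contraction idea, together with exponential estimates of the kind developed by Donsker and Varadhan (1975) and Chiyonobu and Kusuoka (1988). To our knowledge, the limit of $K_d/d$ has not been identified before, and its known relation to $\Sigma$ was the upper bound given by data processing.

Section 2 states the general results and Section 3 treats four models. Section 4 discusses consequences and limitations. The proofs are in the appendix.

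### Notation

All observed processes are real-valued and stationary, have a continuous marginal distribution function, and almost surely have no ties. The processes $X$ and $Y$ have laws $P$ and $Q$ and pattern laws $p_d$ and $q_d$. A subscript on a process law denotes the marginal of that many consecutive coordinates, and a hat denotes time reversal.

Let $F$ be the distribution function of $X_0$ and $U_t=F(X_t)$. Let $\mathcal M$ be the set of strictly increasing maps $g:(0,1)\to\mathbb R$, not necessarily continuous. We write $P^g$ for the law of $(g(U_t))_t$. For $g\in\mathcal M$ its pattern laws are $p_d$, and $g=F^{-1}$ gives $P$. We put $I=\mathrm{KL}(P_2\|P_1\otimes P_1)$. Total variation distance is the supremum over events. In trigonometric expressions and constants, $\pi$ is the usual number.

## 2 Main Results

We first compare the patterns of two different processes (Theorem 1). We then turn to time reversal (Corollary 1, Theorem 2) and to Markov chains (Theorem 3).

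### 2.1 Relative Entropy of Ordinal Patterns

The reference process $Y$ will satisfy one of two conditions.

**Assumption 1.** For every $r>1$ there are $\tau\in\mathbb N_0$ and $C\ge1$ such that
$$\mathbb E[V_1\cdots V_j]\le C^j\,\|V_1\|_r\cdots\|V_j\|_r$$
for all $j$, whenever the $V_i$ are bounded nonnegative functions of $Y$ on disjoint finite time intervals separated by at least $\tau$ time points.

This is a relaxed form of the first hypermixing condition of Chiyonobu and Kusuoka (1988). It requires no densities or moments. By Lemma 1 it holds for every measurable observation $Y_t=\Phi(\zeta_t,\dots,\zeta_{t+q})$ of a stationary Markov chain $\zeta$, on any state space, whose transition operator has a power that is bounded from $L^2$ to $L^4$. This covers finite moving averages and hidden Markov models with bounded transition density relative to the stationary law. By Nelson (1973) it also covers functions of stable Gaussian vector autoregressions.

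Under Assumption 1 the relative entropy rate
$$h(R\|Q)=\lim_{n\to\infty}\frac1n\mathrm{KL}(R_n\|Q_n)\in[0,\infty]$$
exists for every stationary law $R$ (Lemma 2).

**Assumption 2.** $Y$ is the stationary solution of $Y_t=\theta Y_{t-1}+\xi_t$ with $0<\theta<1$. The i.i.d. innovations have a density $f$ that is continuous and positive on $\mathcal O$ and zero elsewhere, where $\mathcal O=\mathbb R$ or $(0,\infty)$. Moreover, $\int f\log^+f<\infty$ and $\mathbb E|\xi_0|^s<\infty$ for some $s>0$.

Log-normal, $\chi^2$, exponential and Cauchy innovations, the families considered by Betken et al. (2026), all qualify. Under Assumption 2, with transition kernel $w(x,dy)=f(y-\theta x)\,dy$, we use the usual Markov expression
$$h(R\|Q)=\mathrm{KL}(R_2\|R_1\otimes w).$$
It agrees with the limit above when $R$ is Markov and $\mathrm{KL}(R_1\|Q_1)<\infty$.

**Theorem 1.** *Let $X$ be ergodic. Suppose that $Y$ satisfies Assumption 1, or that $Y$ satisfies Assumption 2 and $X$ is a Markov chain with $I<\infty$. Then*
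$$\lim_{d\to\infty}\frac1d\,\mathrm{KL}(p_d\|q_d)=h_*:=\min_{g\in\mathcal M}h(P^g\|Q)\in[0,\infty].\tag{1}$$
*Moreover:*

*(a) There are sets $A_d\subset\mathcal S_d$ with $p_d(A_d)\to1$ and $-\frac1d\log q_d(A_d)\to h_*$.*

*(b) If Borel sets $B_d\subset\mathbb R^d$ satisfy $P_d^g(B_d)\to1$ for every $g\in\mathcal M$, then $\limsup-\frac1d\log Q_d(B_d)\le h_*$.*

By (a) and (b), a test based on the pattern alone has the best error exponent among all tests that recognize $X$ on an unknown increasing scale.

**Remark 1.** Take $Y$ i.i.d. uniform. Then $\mathrm{KL}(P^g_d\|Q_d)=\mathrm{KL}(P_d\|P_1^{\otimes d})+d\,\mathrm{KL}(P_1^g\|Q_1)$, so the identity is a minimizer. For every ergodic $X$, the permutation entropy therefore satisfies
$$\frac1d\Big(\log d!+\sum_\pi p_d(\pi)\log p_d(\pi)\Big)\longrightarrow\lim_{n\to\infty}\frac1n\mathrm{KL}(P_n\|P_1^{\otimes n}).$$
Patterns lose nothing of the divergence rate from independence. For reversibility the situation is different.

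### 2.2 Time Reversal

**Corollary 1.** *Let $X$ be ergodic and satisfy Assumption 1 or 2. Then*
$$\Sigma_{\rm ord}:=\lim_{d\to\infty}\frac{K_d}{d}=\min_{g\in\mathcal M}h(\hat P^g\|P)\ \le\ h(\hat P\|P)=\Sigma.\tag{2}$$
*Furthermore, $\Sigma_{\rm ord}=0$ if and only if $X$ is time reversible.*

For these processes, either ordinal reversal symmetry holds at every length or $K_d$ grows at least linearly.

To recover $\Sigma$, we reverse only part of the pattern. Consider two blocks with laws $P_m$ and $P_l$ whose joint law $P_{m,l}$ satisfies
$$C_0^{-1}\,P_m\otimes P_l\ \le\ P_{m,l}\ \le\ C_0\,P_m\otimes P_l,\tag{3}$$
with $C_0$ independent of $m$ and $l$. This holds for two independent recordings. It also holds for adjacent blocks of one recording of $X_t=\Phi(\zeta_t)$, if the transition density of $\zeta$ relative to its stationary law is bounded away from $0$ and $\infty$.

Let $p_{m,l}$ be the law of the joint pattern of all $m+l$ values. Put
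$$\pi^{(m)}=(\pi_m,\dots,\pi_1,\pi_{m+1},\dots,\pi_{m+l}),\qquad K_{m,l}=\sum_\pi p_{m,l}(\pi)\log\frac{p_{m,l}(\pi)}{p_{m,l}(\pi^{(m)})}.$$

**Theorem 2.** *Let $X$ be ergodic and satisfy Assumption 1, and suppose that (3) holds. If $m\to\infty$ and $m/(m+l)\to\lambda\in(0,1)$, then*
$$\frac{K_{m,l}}m\longrightarrow\Sigma(\lambda):=\min_{g\in\mathcal M}\Big\{h(\hat P^g\|P)+\frac{1-\lambda}{\lambda}\,h(P^g\|P)\Big\}.$$
*If $m\to\infty$ and $m/l\to0$, then $K_{m,l}/m\to\Sigma$.*

The last assertion expresses entropy production through pattern probabilities alone, as the Bandt–Keller–Pompe theorem does for entropy. We set $\Sigma(1)=\Sigma_{\rm ord}$.

### 2.3 Markov Chains

Let $X$ be Markov and let $c$ be the density of $(U,V)=(U_0,U_1)$. The driving force, or affinity, is
$$a(u,v)=\log\frac{c(u,v)}{c(v,u)}.$$
For strictly increasing $g:(0,1)\to(0,1)$, put $S(g)=-\int_0^1\log g'(u)\,du\in[0,\infty]$, where $g'$ is the almost everywhere derivative.

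**Theorem 3.** *Suppose that $c$ is bounded and $c\ge\delta>0$. Then $\Sigma=\mathbb E\,a(U,V)$ and*
$$\Sigma_{\rm ord}=\min_gJ(g),\qquad J(g)=\mathbb E\log\frac{c(U,V)}{c(g(V),g(U))}+S(g),\tag{4}$$
*where $g$ ranges over the strictly increasing maps of $(0,1)$ into itself. For every $\lambda\in(0,1]$ the following hold.*

*(a) If $a$ is $L$-Lipschitz in each variable, then*
$$\Big(1-\frac{\lambda L^2}{4\delta^2}\Big)\Sigma\ \le\ \Sigma(\lambda)\ \le\ \Sigma.$$

*(b) If $c\in C^1([0,1]^2)$ and*
$$\Gamma_c(u)=\int_0^1\partial_1a(u,v)\,\big(c(u,v)-c(v,u)\big)\,dv$$
*is not identically zero, then $\Sigma(\lambda)<\Sigma$. This condition holds on a $C^1$-open and dense subset of the positive $C^1$ copula densities.*

Part (a) justifies the ordinal divergence as an approximation of entropy production near equilibrium. Part (b) shows that it is generically inexact, and that the condition $m/l\to0$ in Theorem 2 is needed. Far from equilibrium there is an upper bound that does not involve the affinity.

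**Proposition 1.** *Let $X$ be Markov, with Lebesgue transition density at least $\beta>0$ on $G\times G$, where $G$ is an interval with $\mathbb P(X_0\in G)>0$. Then*
$$\min_\pi p_d(\pi)\ge\mathbb P(X_0\in G)\frac{(\beta|G|)^d}{d!},\qquad\limsup_{d\to\infty}\frac{K_d}d\le I+\log\frac1{\beta|G|}.$$

## 3 Examples

**Setting A (a driven ring).** Let $X$ be the stationary random walk on $\mathbb R/\mathbb Z$, recorded in $[0,1)$, whose step density is proportional to $\exp(\kappa\sin2\pi z)$, with $\kappa>0$.

**Proposition 2.** *We have $\Sigma_{\rm ord}=\Sigma$ for $\kappa\le\pi^{-2}$, and $\limsup_{\kappa\to\infty}\Sigma_{\rm ord}/\Sigma\le\frac12$. The function $\kappa\mapsto\Sigma$ is real analytic on $(0,\infty)$, but $\kappa\mapsto\Sigma_{\rm ord}$ is not.*

Ordinal irreversibility can therefore show a phase transition that is absent from the entropy production.

**Setting B (noisy maps).** Let $X_{t+1}=T(X_t)+\sigma Z_{t+1}\pmod1$, with i.i.d. standard normal $Z_t$ and $0<\sigma\le\frac12$.

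**Proposition 3.** *If $T$ is a Lipschitz circle map with a fixed point, then $\Sigma_{\rm ord}\le\log(1/\sigma)+C_T$. For $T(x)=2x$, as $\sigma\to0$,*
$$\Sigma=\frac1{24\sigma^2}+O(1),\qquad\Sigma_{\rm ord}=\log\frac1\sigma+O(1)=\frac12\log\Sigma+O(1).$$

The upper bound comes from paths that stay within distance $\sigma$ of the fixed point, where the noise can arrange the values in any order.

**Setting C (one-sided innovations).** Let $X_t=\theta X_{t-1}+\xi_t$ with $0<\theta<1$ and $\xi_t\sim\mathrm{Exp}(1)$. The case $\theta=\frac12$ is one of the alternatives simulated by Betken et al. (2026).

**Proposition 4.** *For this process $\Sigma=\infty$, whereas*
$$\Sigma_{\rm ord}=I+\frac\theta{1-\theta}\log\frac1\theta<\infty.$$

**Setting D (fine structure).** In general, a large entropy production gives no quantitative lower bound on the ordinal rate.

**Proposition 5.** *For all $M,\varepsilon>0$ there is a Markov chain with a smooth positive copula density on $[0,1]^2$ such that $\Sigma=M$ and $0<\Sigma_{\rm ord}<\varepsilon$.*

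## 4 Outlook and Discussion

For the processes considered here, long ordinal patterns detect every failure of reversibility. They also give the optimal exponent for deciding the direction of time when the measurement scale is unknown. The size of the ordinal divergence needs more care. By Propositions 2 and 5, two systems can be ranked in opposite orders by $\Sigma$ and $\Sigma_{\rm ord}$. This matters when ordinal irreversibility is compared across subjects and read as dissipation. Theorem 2 removes the discrepancy without leaving the ordinal framework.

Our results concern population quantities as the pattern length grows. We do not give estimators or convergence rates, and we do not cover long-range dependent reference processes in general. The order of the transition in Setting A also remains open.

## References

- Bandt, C., Keller, G. and Pompe, B. (2002). Entropy of interval maps via permutations. *Nonlinearity* 15, 1595–1602.
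- Bandt, C. and Pompe, B. (2002). Permutation entropy: a natural complexity measure for time series. *Phys. Rev. Lett.* 88, 174102.
- Berk, R. H. and Savage, I. R. (1968). The information in a rank-order and the stopping time of some associated SPRT's. *Ann. Math. Statist.* 39, 1661–1674.
- Betken, A., Micali, G. and Ruiz Marín, M. (2026). Symmetry testing in time series using ordinal patterns: a U-statistic approach. arXiv:2601.14223.
- Borga, J., Das, S., Mukherjee, S. and Winkler, P. (2024). Large deviation principle for random permutations. *Int. Math. Res. Not.* 2024, 2138–2191.
- Chiyonobu, T. and Kusuoka, S. (1988). The large deviation principle for hypermixing processes. *Probab. Theory Related Fields* 78, 627–649.
- Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28, 1–47.
- Gaspard, P. (2004). Time-reversed dynamical entropy and irreversibility in Markovian random processes. *J. Stat. Phys.* 117, 599–615.
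- Hájek, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. *Ann. Statist.* 2, 75–83.
- Martínez, J. H., Herrera-Diestra, J. L. and Chavez, M. (2018). Detection of time reversibility in time series by ordinal patterns analysis. *Chaos* 28, 123111.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12, 211–227.
- Roldán, É. and Parrondo, J. M. R. (2012). Entropy production and Kullback–Leibler divergence between stationary trajectories of discrete systems. *Phys. Rev. E* 85, 031129.
- Weiss, G. (1975). Time-reversibility of linear stochastic processes. *J. Appl. Probab.* 12, 831–836.
- Zanin, M., Rodríguez-González, A., Menasalvas Ruiz, E. and Papo, D. (2018). Assessing time series reversibility through permutation patterns. *Entropy* 20, 665.

# Appendix

Appendix A computes the exponential cost for $Y$ to produce a pattern typical of $X$ with a prescribed empirical marginal. Appendix B derives the stated results from it.

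## A Auxiliary Results

We use data processing, Pinsker's inequality $\|\mu-\nu\|_{TV}^2\le\frac12\mathrm{KL}(\mu\|\nu)$, and the Donsker–Varadhan formula
$$\mathrm{KL}(\mu\|\nu)=\sup_\psi\Big\{\int\psi\,d\mu-\log\int e^\psi d\nu\Big\}.\tag{5}$$
On a Polish space the supremum may be taken over bounded measurable or over bounded continuous $\psi$. Data processing for the indicator of an event $B$ gives
$$\mathrm{KL}(\mu\|\nu)\ge-\mu(B)\log\nu(B)-\log2.\tag{6}$$

**Lemma 1.** *Let $\zeta$ be a stationary Markov chain whose transition operator $\mathsf W$ has a power bounded from $L^2$ to $L^4$. Then $Y_t=\Phi(\zeta_t,\dots,\zeta_{t+q})$ satisfies Assumption 1.*

*Proof.* Given $r$, choose $1<s<r$ and $s'$ with $1/s=1/r+1/s'$. The operator $\mathsf W$ contracts $L^1$ and $L^\infty$. By Riesz–Thorin interpolation and iteration, there are $n_0$ and $C\ge1$ with $\|\mathsf W^n\|_{s\to s'}\le C$ for all $n\ge n_0$.

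Take $\tau=n_0+q$. The $V_i$, in chronological order, are then functions of blocks of $\zeta$ at least $n_0$ steps apart. Let $\psi_i$ be the conditional expectation of $V_i\cdots V_j$ given the first state of block $i$, and let $\psi_{j+1}=1$. The Markov property and Hölder's inequality give $\|\psi_i\|_s\le C\|V_i\|_r\|\psi_{i+1}\|_s$. Iterate and use $\mathbb E[V_1\cdots V_j]\le\|\psi_1\|_s$. ∎

Write $\overline{\mathbb R}=[-\infty,\infty]$.

**Lemma 2.** *Under Assumption 1, $h(R\|Q)$ exists for every stationary $R$ on $\overline{\mathbb R}^{\mathbb Z}$. If $Q$ is ergodic and $h(R\|Q)=0$, then $R=Q$.*

*Proof.* Fix $r>1$ with its constants $\tau$ and $C$. Fix $k\ge1$ and put $b=k+\tau$. For bounded measurable $\psi$, write $\psi_t=\psi(Y_t,\dots,Y_{t+k-1})$. Assumption 1 gives
$$\mathbb E\exp\Big(\frac1r\sum_{i=0}^{j-1}\psi_{t+ib}\Big)\le C^j\Big(\int e^\psi dQ_k\Big)^{j/r}.\tag{7}$$
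Let $H_n=\mathrm{KL}(R_n\|Q_n)$. By (5) and (7), $H_n\ge\lfloor n/b\rfloor(H_k/r-\log C)$ for $n\ge b$. Hence
$$\liminf_n\frac{H_n}n\ge\frac{H_k/r-\log C}{k+\tau}.\tag{8}$$
Taking the upper limit in $k$ and then letting $r\downarrow1$ shows that $H_n/n$ converges.

If the limit is zero, (8) shows that $\sup_kH_k<\infty$. Thus $R\ll Q$ on the $\sigma$-field of positive times. Time averages of bounded cylinder functions then converge $R$-almost surely to their $Q$-means. Taking $R$-expectations gives $R=Q$. ∎

Let $\overline{\mathcal M}$ be the set of nondecreasing maps $(0,1)\to\overline{\mathbb R}$, modulo equality almost everywhere, with metric
$$\rho(g,\tilde g)=\int_0^1|\arctan g-\arctan\tilde g|\,du.$$
It is compact by Helly's theorem. If $g\in\overline{\mathcal M}\setminus\mathcal M$, then $P_1^g$ has an atom, so $h(P^g\|Q)=\infty$. Under Assumption 2 we take this as the definition when $g$ has infinite values.

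For $\pi\in\mathcal S_n$, let $\Delta_k(\pi)$ be the Kantorovich distance, for the maximum norm, between the law of $(U_1,\dots,U_k)$ and the empirical law of the blocks $(\pi_t/n,\dots,\pi_{t+k-1}/n)$. Set $\Delta_k=1$ for $k>n$, and $\Delta=\sum_k2^{-k}\Delta_k$.

For $y\in\mathbb R^n$ without ties, let $g_y(u)=y_{(\lceil nu\rceil)}$ be its empirical quantile function, so that $y_t=g_y(\Pi(y)_t/n)$. Define
$$B_n(g,\varepsilon)=\{y:\Delta(\Pi(y))<\varepsilon,\ \rho(g_y,g)<\varepsilon\}.$$

**Lemma 3.** *Let $X$ be ergodic.*

*(i) Almost surely $\Delta(\Pi(X_1,\dots,X_n))\to0$. For $g\in\mathcal M$ and $\varepsilon>0$, $P_n^g(B_n(g,\varepsilon))\to1$.*

*(ii) Let $g\in\overline{\mathcal M}$, $\psi\in C(\overline{\mathbb R}^k)$ and $\eta>0$. There is $\varepsilon>0$ such that, for all large $n$ and all $y\in B_n(g,\varepsilon)$,*
$$\Big|\frac1n\sum_{t\le n-k+1}\psi(y_t,\dots,y_{t+k-1})-\int\psi\,dP_k^g\Big|\le\eta.$$
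*If $g$ is finite, the same holds for $\psi\in C_b(\mathbb R^k)$.*

*Proof.* (i) By the ergodic Glivenko–Cantelli theorem, the normalized ranks differ from the $U_t$ by $o(1)$ uniformly in $t\le n$, and $U_{(\lceil nu\rceil)}\to u$. The ergodic theorem now gives $\Delta\to0$. Also $g(U_{(\lceil nu\rceil)})\to g(u)$ at every continuity point of $g$.

(ii) Otherwise there is a sequence of counterexamples $y$, with lengths tending to infinity, along which $\Delta(\Pi(y))\to0$ and $g_y\to g$. By monotonicity, $g_y(u_n)\to g(u)$ whenever $u_n\to u$ and $g$ is continuous at $u$. Almost surely every $U_t$ is such a point. By the extended continuous mapping theorem, the empirical law of the $k$-blocks of $y$ converges weakly to $P_k^g$. If $g$ is finite, this convergence also holds on $\mathbb R^k$. This is a contradiction. ∎

Define the local cost
$$\ell(g)=\sup_{\varepsilon>0}\ \liminf_{n\to\infty}-\frac1n\log Q_n(B_n(g,\varepsilon)).$$
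It is lower semicontinuous, because $B_n(\tilde g,\varepsilon/2)\subset B_n(g,\varepsilon)$ whenever $\rho(g,\tilde g)<\varepsilon/2$.

**Lemma 4.** *Under the hypotheses of Theorem 1, $\ell(g)=h(P^g\|Q)$ for all $g\in\overline{\mathcal M}$. Moreover, if $g\in\mathcal M$ and $P_n^g(B_n)\to1$, then*
$$\limsup_n-\frac1n\log Q_n(B_n)\le h(P^g\|Q).\tag{9}$$

*Proof.* Write $R=P^g$ and $h=h(R\|Q)$. By Lemma 3(i), inequality (9) implies $\ell(g)\le h$ on $\mathcal M$, and elsewhere $h=\infty$. It therefore suffices to prove (9) and $\ell(g)\ge h$.

*Assumption 1.* Inequality (9) follows from (6). For the lower bound, take $\psi$ continuous and $j=\lfloor(n-k+1)/b\rfloor$. Apply (7) to each residue class modulo $b$. By convexity of the exponential,
$$\mathbb E\exp\Big(\frac1{rb}\sum_{t=1}^{jb}\psi_t\Big)\le C^j\Big(\int e^\psi dQ_k\Big)^{j/r}.$$
Markov's inequality and Lemma 3(ii) yield
$$\ell(g)\ge\frac1{k+\tau}\Big[\frac1r\Big(\int\psi\,dR_k-\log\int e^\psi dQ_k\Big)-\log C\Big].$$
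Optimize over $\psi$ using (5), let $k\to\infty$, and then let $r\downarrow1$.

*Assumption 2, lower bound for finite $g$.* For $\psi\in C_b(\mathbb R^2)$, the function $\bar\psi(x)=\log\int e^{\psi(x,\theta x+z)}f(z)\,dz$ is bounded and continuous. The Markov property gives
$$\mathbb E\exp\sum_{t<n}\big(\psi(Y_t,Y_{t+1})-\bar\psi(Y_t)\big)=1.$$
By Markov's inequality, Lemma 3(ii) and Jensen's inequality,
$$\ell(g)\ge\int\psi\,dR_2-\int\bar\psi\,dR_1\ge\int\psi\,dR_2-\log\int e^\psi d(R_1\otimes w).$$
Now apply (5).

*Assumption 2, lower bound for infinite $g$.* Suppose $g=+\infty$ on $(u_0,1)$; the case $-\infty$ is symmetric. Fix $u_1\in(u_0,1)$ and let $\gamma=\mathbb P(U_2>\max(U_1,u_1))$. Then $\gamma>0$. Otherwise $(U_2-u_1)^+\le(U_1-u_1)^+$ almost surely, with strict inequality on $\{U_2>u_1\}$, which contradicts stationarity.

Let $M>0$. For small $\varepsilon$ and large $n$, every $y\in B_n(g,\varepsilon)$ satisfies $g_y(u_1)>M$. By the portmanteau theorem, its pattern has at least $\gamma n/2$ indices with $\pi_{t+1}>\max(\pi_t,nu_1)$. At these indices $y_{t+1}-\theta y_t>(1-\theta)M$. Therefore
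$$Q_n(B_n(g,\varepsilon))\le2^n\,\mathbb P\big(\xi_0>(1-\theta)M\big)^{\gamma n/2}.$$
Letting $M\to\infty$ gives $\ell(g)=\infty$.

*Assumption 2, proof of (9).* We may assume $h<\infty$. Then $R_2\ll R_1\otimes w$, so $R_1$ is absolutely continuous. We claim that $R_1\ll Q_1$. The density of $Q_1$ is $\mathbb Ef(y-\theta Y_0)$, which is positive everywhere if $\mathcal O=\mathbb R$.

If $\mathcal O=(0,\infty)$, the essential infimum $y_*\ge0$ of $Y_0$ satisfies $y_*=\theta y_*$. Hence $y_*=0$ and the density is positive on $(0,\infty)$. A process $Z$ with law $R$ satisfies $Z_0>\theta^jZ_{-j}$ for all $j\ge1$, so $Z_0\ge0$ by stationarity. This proves the claim.

Since $R$ is Markov and ergodic, $\frac1n\log(dR_n/dQ_n)\to h$ almost surely under $R$. Thus, for any events $B_n$ and any $\eta>0$,
$$Q_n(B_n)\ge e^{-n(h+\eta)}\big(R_n(B_n)-o(1)\big).\tag{10}$$
This implies (9). ∎

## B Proofs

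**Proof of Proposition 1.** The points of $G^d$ with a given pattern have volume $|G|^d/d!$. Given $X_0\in G$, the density of $(X_1,\dots,X_d)$ on $G^d$ is at least $\beta^d$. This gives the first bound. The second follows because, by data processing,
$$\sum_\pi p_d(\pi)\log(d!\,p_d(\pi))\le\mathrm{KL}(P_d\|P_1^{\otimes d})=(d-1)I.\qquad∎$$

**Proof of Theorem 1.** By Lemma 4, $g\mapsto h(P^g\|Q)$ is lower semicontinuous on the compact space $\overline{\mathcal M}$. It is infinite outside $\mathcal M$, so the minimum is attained at some $g_*\in\mathcal M$. Part (b) is (9) for $g_*$.

*Lower bound.* Let $s<h_*$. Every $g\in\overline{\mathcal M}$ has a radius $\varepsilon_g$ such that $Q_d(B_d(g,\varepsilon_g))\le e^{-ds}$ for large $d$. Finitely many of the corresponding $\rho$-balls, say $N$, cover $\overline{\mathcal M}$. Let $\varepsilon$ be their smallest radius and $A_d=\{\pi:\Delta(\pi)<\varepsilon\}$. Then
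$$p_d(A_d)\to1,\qquad q_d(A_d)\le Ne^{-ds}\quad\text{for large }d.$$
By (6), $\liminf\frac1d\mathrm{KL}(p_d\|q_d)\ge s$. Letting $s\uparrow h_*$ gives the lower bound in (1). A diagonal choice of the sets $A_d$, together with (b), proves (a).

*Upper bound.* Assume $h_*<\infty$. Under Assumption 1 it suffices to note that $\mathrm{KL}(p_d\|q_d)\le\mathrm{KL}(P_d^{g_*}\|Q_d)$.

Under Assumption 2, fix $\eta>0$ and let
$$E_d=\{\pi:p_d(\pi)>e^{d(h_*+2\eta)}q_d(\pi)\}.$$
Then $q_d(E_d)\le e^{-d(h_*+2\eta)}$, so (10) gives $p_d(E_d)\to0$. The patterns outside $E_d$ contribute at most $d(h_*+2\eta)$ to the divergence.

Proposition 1 applies to $Y$ with a small interval around $1$. The contribution of $E_d$ is therefore at most
$$\sum_{\pi\in E_d}p_d(\pi)\log(d!\,p_d(\pi))+O(d)\,p_d(E_d).$$
Since $I<\infty$, the chain $X$ has a copula density $c$, and $\log c(U_0,U_1)$ is integrable. By Jensen's inequality on each pattern cell of $[0,1]^d$, the sum is at most
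$$\sum_{t<d}\mathbb E\big[\,|\log c(U_t,U_{t+1})|\,;\ \Pi(U_1,\dots,U_d)\in E_d\big].$$
This is $o(d)$, because the variables are identically distributed and integrable and $p_d(E_d)\to0$. Let $\eta\downarrow0$. ∎

**Proof of Corollary 1.** Reversal is an involution, so $K_d$ is also the divergence of the reversed pattern law from $p_d$. Apply Theorem 1 to the pair $(\hat P,P)$. Under Assumption 2 the reversed process is an ergodic Markov chain. Its mutual information is finite, because
$$I\le\mathbb E\log f(\xi_1)-\mathbb E\log\chi(X_1)<\infty$$
for the Cauchy density $\chi$. The choice $g=F^{-1}$ gives the inequality in (2).

If $\Sigma_{\rm ord}=0$, a minimizer satisfies $\hat P^g=P$. Under Assumption 1 this is Lemma 2. Under Assumption 2, $\hat P^g$ is a stationary chain with kernel $w$, and such a chain is unique. Comparing marginals gives $g=F^{-1}$ almost everywhere, so $\hat P=P$. Conversely, reversibility gives $K_d=0$ for all $d$. ∎

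**Proof of Theorem 2.** Since $\pi\mapsto\pi^{(m)}$ is an involution, $K_{m,l}$ is the divergence of the partially reversed pattern law from $p_{m,l}$. Reverse the first block and apply $g\circ F$ to all values. Data processing and (3) give
$$K_{m,l}\le\mathrm{KL}(\hat P_m^g\|P_m)+\mathrm{KL}(P_l^g\|P_l)+2\log C_0.$$
This proves both upper bounds; for $m/l\to0$, use $g=F^{-1}$. The minimum defining $\Sigma(\lambda)$ is attained by lower semicontinuity.

Let $0<\lambda<1$ and $s<\Sigma(\lambda)$. Denote by $\hat\Delta$ and $\hat B_m$ the objects of Appendix A for the reversed process. By Lemma 4, each $g\in\overline{\mathcal M}$ has a radius $\varepsilon_g$ such that eventually
$$P_m(\hat B_m(g,\varepsilon_g))\,P_l(B_l(g,\varepsilon_g))\le e^{-ms}.$$
Cover $\overline{\mathcal M}$ by $N$ balls with centres $g_i$ and radii $\varepsilon_{g_i}/2$, and let $\varepsilon$ be the smallest of these radii. Let $A$ be the event that the two blocks $y',y''$, with empirical distribution functions $F',F''$, satisfy
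$$\hat\Delta(\Pi(y'))<\varepsilon,\qquad\Delta(\Pi(y''))<\varepsilon,\qquad\sup|F'-F''|<\varepsilon/4.$$
This event depends only on the joint pattern. Its probability under the partially reversed law tends to one. On $A$,
$$\rho(g_{y'},g_{y''})=\int\frac{|F'(x)-F''(x)|}{1+x^2}\,dx<\varepsilon.$$
Hence $(y',y'')\in\hat B_m(g_i,\varepsilon_{g_i})\times B_l(g_i,\varepsilon_{g_i})$ for some $i$. By (3), $P_{m,l}(A)\le C_0Ne^{-ms}$. Inequality (6) gives $\liminf K_{m,l}/m\ge s$.

Now let $m/l\to0$ and fix $j\ge2$. Discarding all but the first $(j-1)m$ values of the second block preserves (3) and does not increase the divergence. Thus
$$\liminf K_{m,l}/m\ge s_*:=\sup_j\Sigma(1/j).$$
It remains to show $s_*\ge\Sigma$, and we may assume $s_*<\infty$. The minimizers $g_j$ for $\Sigma(1/j)$ satisfy
$$h(\hat P^{g_j}\|P)\le s_*,\qquad h(P^{g_j}\|P)\le\frac{s_*}{j-1}.$$
A limit point $g$ therefore has $h(\hat P^g\|P)\le s_*$ and $h(P^g\|P)=0$. By Lemma 2, $g=F^{-1}$, and so $\Sigma\le s_*$. ∎

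**Proof of Theorem 3.** We may take $X=U$, which changes none of the quantities involved. The chain is ergodic by Doeblin's condition and satisfies Assumption 1 by Lemma 1. Only maps $g$ into $(0,1)$ have finite cost.

For such a map, $\mathrm{KL}(P_1^g\|\mathrm{Leb})=S(g)$. Indeed, if $g(U)$ has density $\varphi$, then $\varphi(g(u))g'(u)=1$ almost everywhere. If its law has a singular part, then $g'=0$ on a set of positive measure and both sides are infinite.

Mutual information is invariant under injective maps, so
$$\mathrm{KL}(P_n^g\|\mathrm{Leb}^{\otimes n})=(n-1)I+nS(g),$$
and likewise for $\hat P^g$. Subtracting the expected log-density of $P_n$ and dividing by $n$ gives $h(\hat P^g\|P)=J(g)$. This proves (4), and $\Sigma=J(\mathrm{id})=\mathbb E\,a(U,V)$.

In the same way, with $w(u,dv)=c(u,v)\,dv$,
$$H(g):=h(P^g\|P)=\mathbb E\log\frac{c(U,V)}{c(g(U),g(V))}+S(g)=\mathrm{KL}(P_2^g\|P_1^g\otimes w).$$
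Put $E(g)=\mathbb E\,a(g(U),g(V))$. Then $J=H+E$, so
$$\Sigma(\lambda)=\min_g\{H(g)/\lambda+E(g)\},\qquad H(\mathrm{id})=0,\quad E(\mathrm{id})=\Sigma.\tag{11}$$

(a) Let $\mu=P_1^g$ and $s=\sup_u|g(u)-u|$. Since $\mu((0,g(u)])=u$, we have $s\le\|\mu-\mathrm{Leb}\|_{TV}$. Doeblin's condition gives
$$\|\mu w-\mathrm{Leb}\|_{TV}\le(1-\delta)\|\mu-\mathrm{Leb}\|_{TV},$$
and hence $\|\mu-\mu w\|_{TV}\ge\delta s$. Pinsker's inequality for the second marginals yields $H(g)\ge2\delta^2s^2$.

By antisymmetry of $a$,
$$E(g)-\Sigma=\frac12\iint\big[a(g(u),g(v))-a(u,v)\big]\big[c(u,v)-c(v,u)\big]\,du\,dv.$$
The first bracket is bounded by $2Ls$. The second has $L^1$ norm at most $\sqrt{2\Sigma}$, again by Pinsker's inequality. Therefore
$$\frac{H(g)}\lambda+E(g)\ge\Sigma+\frac{2\delta^2s^2}\lambda-Ls\sqrt{2\Sigma}\ge\Sigma-\frac{\lambda L^2\Sigma}{4\delta^2}.$$

(b) Take $g_s=\mathrm{id}+s\omega$ with $\omega\in C_c^\infty(0,1)$ and $|s|$ small. The function $s\mapsto H(g_s)$ is differentiable and has a minimum at $0$, so its derivative vanishes there. Using $\partial_2a(u,v)=-\partial_1a(v,u)$, we find
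$$\frac d{ds}E(g_s)\Big|_{s=0}=\int_0^1\omega(u)\Gamma_c(u)\,du.$$
If $\Gamma_c\not\equiv0$, this is nonzero for some $\omega$, and (11) gives $\Sigma(\lambda)<\Sigma$.

The condition $\Gamma_c\not\equiv0$ is open in $C^1$. To prove density, take $c_1=1+\epsilon b$ with
$$b(u,v)=\cos\pi u\cos2\pi v-\cos2\pi u\cos\pi v.$$
Then $\Gamma_{c_1}(u)=\epsilon^2\frac d{du}(\cos^2\pi u+\cos^22\pi u)+O(\epsilon^4)$. Fix a small $\epsilon$ and a point $u_0$ with $\Gamma_{c_1}(u_0)\ne0$. For any positive $C^1$ copula density $c$, the function $t\mapsto\Gamma_{(1-t)c+tc_1}(u_0)$ is real analytic near $[0,1]$ and nonzero at $1$. It is therefore nonzero for all small $t>0$. ∎

In the next two proofs, $\gamma_g$ is the Stieltjes probability measure of $g$ on $[0,1]$, including the atoms $g(0+)$ at $0$ and $1-g(1-)$ at $1$. Its absolutely continuous part has density $g'$, so $S(g)=\mathrm{KL}(\mathrm{Leb}\|\gamma_g)$.

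**Proof of Proposition 2.** Let $A(\kappa)=\mathbb E\sin2\pi(V-U)$. This function is real analytic and tends to $1$ as $\kappa\to\infty$. We have $\Sigma=2\kappa A(\kappa)$ and
$$J(g)=\kappa A(\kappa)+\kappa\,\mathbb E\sin2\pi\big(g(V)-g(U)\big)+S(g).$$
Assume $S(g)<\infty$, and put $\omega=g-\mathrm{id}$ and $D=\omega(V)-\omega(U)$. Almost surely
$$D^2\le\|\gamma_g-\mathrm{Leb}\|_{TV}^2\le S(g)/2.$$
The step $V-U\pmod1$ is independent of $U$, and it is also independent of $V$. Hence $\mathbb E[D\cos2\pi(V-U)]=0$. Taylor's inequality gives
$$J(g)\ge\Sigma-2\pi^2\kappa\,\mathbb ED^2+S(g)\ge\Sigma+(1-\pi^2\kappa)S(g).$$
This proves $\Sigma_{\rm ord}=\Sigma$ for $\kappa\le\pi^{-2}$.

For $\kappa\ge1$, the map $g(u)=u/\kappa$ gives $\Sigma_{\rm ord}\le\kappa A(\kappa)+2\pi+\log\kappa$, which proves the bound on the ratio. If $\Sigma_{\rm ord}$ were analytic, the identity theorem would force it to equal $\Sigma$ for all $\kappa$. ∎

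**Proof of Proposition 3.** Let $\|z\|$ denote the distance from $z$ to $\mathbb Z$, and let $\nu_\sigma$ be the wrapped normal density. For $|z|\le\frac12$ and $j\in\mathbb Z$ we have $(z+j)^2-z^2\ge|j|(|j|-1)$. Hence, uniformly in $z$ and $\sigma\le\frac12$,
$$\log\nu_\sigma(z)=\log\frac1\sigma-\frac{\|z\|^2}{2\sigma^2}+O(1).\tag{12}$$
The transition density $\nu_\sigma(y-Tx)$ is bounded above and below, so Corollary 1 applies. Also $I\le\log\sup\nu_\sigma=\log(1/\sigma)+O(1)$.

Let $G\subset[0,1]$ be an interval of length $\sigma$ with the fixed point as an endpoint. On $G\times G$ we have $\|y-Tx\|\le(1+\mathrm{Lip}\,T)\sigma$. Thus Proposition 1 applies with $\beta|G|$ bounded below by a constant depending only on $T$. This proves the upper bound.

For $T(x)=2x$ the stationary law is uniform. By (4) and (12), uniformly in $g$,
$$J(g)=\frac{s^2}{2\sigma^2}+S(g)+O(1),\qquad s^2=\mathbb E\|g(U)-2g(V)\|^2.\tag{13}$$
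For $g=\mathrm{id}$, the variable $U-2V=-3U-2\sigma Z$ is uniform modulo $1$, so $s^2=1/12$. This gives the expansion of $\Sigma$.

Now let $S(g)<\infty$ and put $U'=U+\frac12\pmod1$. The pairs $(U',V)$ and $(U,V)$ have the same law, so $\mathbb E\|g(U')-g(U)\|\le2s$. Regard $\gamma_g$ as a measure on the circle, and let $D$ be its mass on the arc $(U,U+\frac12]$. Almost surely
$$\|g(U')-g(U)\|=\min(D,1-D)\ge D(1-D).$$
A uniformly placed half circle contains $x$ but not $y$ with probability $\|x-y\|$. Consequently
$$\iint\|x-y\|\,\gamma_g(dx)\gamma_g(dy)=\mathbb E[D(1-D)]\le2s.$$
Some $y$ therefore satisfies $\int_0^1\|x-y\|g'(x)\,dx\le2s$. Since $\int_0^1\log\|x-y\|\,dx=-1-\log2$, Jensen's inequality gives $S(g)\ge-1-\log(4s)$. Inserting this in (13) and minimizing over $s>0$ gives $J(g)\ge\log(1/\sigma)-O(1)$. ∎

**Proof of Proposition 4.** Assumption 2 holds, and $I<\infty$ by the proof of Corollary 1. Under $\hat P^g$, two consecutive values have the law of $(g(V),g(U))$. A finite value of $h(\hat P^g\|P)$ therefore requires $g(U)>\theta g(V)$ almost surely.

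Every rectangle $(0,\epsilon)\times(1-\epsilon,1)$ has positive probability under the law of $(U,V)$. Hence $g(0+)\ge\theta g(1-)$, and $g$ takes its values in $[\theta b,b]$ for some $0<b<\infty$. This excludes the unbounded map $F^{-1}$, so $\Sigma=\infty$.

Conversely, every strictly increasing $g$ with values in $[\theta b,b]$ satisfies the constraint. The cost is infinite unless $g(U)$ has a density $\varphi$, and in that case
$$h(\hat P^g\|P)=I+\int_{\theta b}^b\varphi(y)\big(\log\varphi(y)+(1-\theta)y\big)\,dy\ \ge\ I-\log\int_{\theta b}^be^{-(1-\theta)y}\,dy.$$
Equality holds when $\varphi$ is proportional to $e^{-(1-\theta)y}$ on $[\theta b,b]$. With $z=(1-\theta)b$, the last integral equals $(e^{-\theta z}-e^{-z})/(1-\theta)$. It is largest when $e^{-(1-\theta)z}=\theta$, where its value is $\theta^{\theta/(1-\theta)}$. Apply (2). ∎

**Proof of Proposition 5.** Choose smooth $1$-periodic functions $\alpha,\beta$ with values in $[-1,1]$ and disjoint supports, each equal to $1$ on some interval, such that
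$$\alpha(u+\tfrac12)=-\alpha(u),\qquad\beta(u+\tfrac14)=-\beta(u).$$
Narrow alternating bumps at $\frac12\mathbb Z$ and at $\frac18+\frac14\mathbb Z$ will do. The function $b(u,v)=\alpha(u)\beta(v)-\beta(u)\alpha(v)$ is antisymmetric, has zero marginals, and satisfies $|b|\le1$ and $b(u+\frac12,v+\frac12)=b(v,u)$.

For $0<\vartheta<1$ and $N\ge2$, take $c(u,v)=1+\vartheta b(Nu,Nv)$. Then
$$\Sigma=\iint\vartheta b\,\log\frac{1+\vartheta b}{1-\vartheta b}\,du\,dv.$$
This does not depend on $N$, and it increases continuously from $0$ to $\infty$ with $\vartheta$. Fix $\vartheta$ so that $\Sigma=M$.

Let $g(u)=u+\frac1{2N}$ for $u\le1-\frac1N$, and continue $g$ linearly with slope $\frac12$. Then $S(g)=(\log2)/N$. Moreover, $c(g(v),g(u))=c(u,v)$ whenever $u,v\le1-\frac1N$. By (4),
$$\Sigma_{\rm ord}\le\frac1N\Big(\log2+2\log\frac{1+\vartheta}{1-\vartheta}\Big),$$
which is less than $\varepsilon$ for large $N$. Positivity follows from Corollary 1. ∎
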